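\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\bR}{\mathbb R}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\cR}{{\cal R}}
\newcommand{\cE}{{\cal E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{DE}{Definition}[section]
\newtheorem{AS}[DE]{Assumption}
\newtheorem{LE}[DE]{Lemma}
\newtheorem{THM}[DE]{Theorem}
\newtheorem{CO}[DE]{Corollary}
\renewcommand{\theDE}{\thesection.\arabic{DE}}

\begin{document}
\title{Approximating solid--void topology design under an arbitrary cardinality bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Topology design under any cardinality bound}
\institute{}
\maketitle

\begin{abstract}
Topology design on a lattice is a convex QP in which each structural element is a block of variables with an indicator, and at most $N$ indicators may be on. Its treewidth grows polynomially with the mesh. We give a quasi-polynomial time approximation scheme for every $N$, in any fixed dimension, with true voids and arbitrary loads and supports. It exceeds $N$ and the optimal value by a factor $1+\epsilon$ and leaves an inverse-polynomial residual. Under broad conditions it satisfies the cardinality bound and the equations exactly. The main step is a reduction to polylogarithmic treewidth.
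\end{abstract}

\section{Introduction}
Let $n$ real variables $x$ be divided into a set $B$ of blocks, where block $i$ has variables $x[i]$ and a binary indicator $z_i$. Our subject is the \emph{topology design} problem
\begin{subequations}\label{eq:TD}
\begin{align}
[TD]:\quad \OPT(N)\ \doteq\ \min\quad & f(x)\ \doteq\ \sum_{i\in B}x[i]^TQ_i\,x[i]\\
\text{s.t.}\quad & Ax=b,\label{eq:equil}\\
& z_i\in\{0,1\},\quad x[i]=0\ \text{ if }z_i=0,\quad i\in B,\label{eq:ind}\\
& \sum_{i\in B}z_i\le N.\label{eq:card}
\end{align}
\end{subequations}
A block is a bar, a finite element or a resistor, and it is \emph{active} if $z_i=1$. The vector $x$ holds the internal forces, \eqref{eq:equil} states equilibrium with the load $b$, and $f$ is the compliance.

TD is one of the applications of the algorithm of Bienstock and Chen \cite{BC} for convex QPs with block indicators. The running time of that algorithm is exponential in the treewidth of the constraint-block intersection graph, in which two constraints are adjacent if they share a block. Its authors offer it as an explanation of why such problems can be approximated well in practice. However, a $d$-dimensional mesh has treewidth of order $n^{1-1/d}$, so the explanation covers only slender structures. Here we remove the treewidth hypothesis. We rely instead on the local rigidity of the mesh from which the design is selected.

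\begin{DE}{\bf Lattice.} Fix integers $d\ge2$ and $\lambda\ge1$. Let $\Omega=\prod_{k=1}^d[0,L_k]$, with integers $L/\lambda\le L_k\le L$. The \emph{nodes} are the integer points of $\Omega$, and the \emph{cells} are its closed unit lattice cubes. Distances between points are taken in $\ell_\infty$.
\end{DE}

\begin{DE}\label{def:force}{\bf Displacements and forces.} In the \emph{elastic} case, a displacement $u$ or a force system $r$ assigns a vector of $\bR^d$ to each node. The space $\cR$ of \emph{rigid motions} consists of the maps $v\mapsto g+Kv$ with $K$ skew-symmetric. In the \emph{scalar} case $u$ and $r$ are real-valued and $\cR$ consists of the constants. We call $r$ \emph{balanced} if $\ip{r}{\rho}=0$ for all $\rho\in\cR$.
\end{DE}

Block $i$ exerts the force system $\hat A_ix[i]$, and we write $\hat Ax=\sum_i\hat A_ix[i]$. An arbitrary set of nodal coordinates is \emph{supported}. The matrix $A$ is $\hat A$ with the rows of these coordinates set to zero, and $b$ is any force system that vanishes on them. All data are rational.

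\begin{AS}\label{as:main}
(i) The matrix $\hat A_i$ vanishes outside a nonempty set $V_i$ of nodes, which block $i$ is said to \emph{touch}. Each $V_i$ has diameter at most $\lambda$, each block has at most $\lambda$ variables, and each node is touched by at most $\lambda$ blocks.
(ii) $\|\hat A_i\|\le\lambda$, $\ \lambda^{-1}I\preceq Q_i\preceq\lambda I$, and $\hat A_i^T\rho=0$ for all $\rho\in\cR$.
(iii) A fully built cell is rigid: for every cell $c$ and displacement $u$,
$$\min_{\rho\in\cR}\ \sum_{v\in c\cap\bZ^d}\|u(v)-\rho(v)\|^2\ \le\ \lambda\sum_{i:\,V_i\subseteq c}\|\hat A_i^Tu\|^2 .$$
\end{AS}
The assumption concerns the available blocks, which may vary from cell to cell. Nothing is assumed about the design. An inactive block has zero stiffness, $N$ may be a vanishing fraction of $n$, and an optimal design may be disconnected or contain mechanisms.

In the next three theorems $0<\epsilon,\delta<1$ and $\OPT(N)<\infty$. Hidden constants depend on $d$ and $\lambda$, and running times omit a factor polynomial in the input length.

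\begin{THM}\label{thm:main}
There is a deterministic algorithm that, for any $N$, runs in time $(n/\delta)^{O(\epsilon^{-2d}\log^{2d-1}n)}$ and computes $(x,z)$ satisfying \eqref{eq:ind} and
$$\sum_iz_i\le(1+\epsilon)N,\qquad f(x)\le(1+\epsilon)\OPT(N),\qquad\|Ax-b\|^2\le\delta\,\OPT(N).$$
\end{THM}

Call a node a \emph{terminal} if it is loaded or has a supported coordinate. Let $\tau$ be $L$ plus the length of a minimum spanning tree of the terminals.

\begin{THM}\label{thm:card}
There is a constant $C$ such that, if $N\ge C\epsilon^{-2}\tau\log^{3d+1}n$, then the output of Theorem~\ref{thm:main} can be required to satisfy $\sum_iz_i\le N$. The running time becomes $(n/\delta)^{(\epsilon^{-1}\log n)^{O(1)}}$.
\end{THM}

\begin{THM}\label{thm:exact}
Suppose that (a) the instance is a resistor network (Section~\ref{sec:res}) with integer loads bounded by $n^{O(1)}$, or that (b) $N\ge n/\log^{O(1)}n$. Then in Theorems~\ref{thm:main} and~\ref{thm:card} the output can be required to satisfy $Ax=b$. The running time is $\exp((\epsilon^{-1}\log n)^{O(1)})$.
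\end{THM}

Some hypothesis on $N$ is needed in Theorem~\ref{thm:card}, and a fully polynomial scheme is not to be expected:

\begin{LE}\label{le:hard}
Consider unit resistors on a square grid, with polynomially bounded integer loads. (a) It is NP-hard to decide whether some $(x,z)$ satisfies \eqref{eq:ind}, \eqref{eq:card} and $\|Ax-b\|_1<1$. (b) Unless P $=$ NP there is no fully polynomial approximation scheme, even when $N=\Omega(n)$ and $\tau=O(L)$.
\end{LE}

Topology design is usually attacked with local methods \cite{BS}. Small instances have been solved by branch-and-cut \cite{SB}. The distance of a computed design from the global optimum is singled out as an unanswered question in \cite{DCS}, where dual bounds are computed for certain models. For resistor networks with one source and one sink, \cite{CLSWZ} gives a constant-factor approximation for unit data and a fully polynomial scheme on series-parallel graphs. Spectral rounding \cite{LZ} incurs an additive cost proportional to the number of nodes, which on a lattice is of the order of the whole ground structure. We know of no earlier approximation scheme for \eqref{eq:TD} on two- or three-dimensional meshes with general $N$.

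Our method descends from Arora's random dissection and patching \cite{Arora}. Talwar \cite{Talwar} recast that technique as a reduction to polylogarithmic treewidth, and it has been applied to geometric buy-at-bulk design \cite{Czumaj}. In those problems many paths can share one portal at no extra cost. In TD the cost is quadratic in the force carried, and a thin member may carry force only along its own axis. We therefore aggregate the equations over randomly placed clusters of nodes, keeping only the total force and moment on each cluster. Such aggregates are familiar from algebraic multigrid \cite{VMB}. The new ingredient is Lemma~\ref{le:repair}, which restores the discarded equations by a structure that is both light and stiff.

Two questions remain open: whether the running time can be made polynomial, and whether the residual can be eliminated in the elastic case for all $N$. We make no claim of practical efficiency.

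Section~\ref{sec:prelim} collects some standard tools, and Section~\ref{sec:appl} specializes the theorems to three models. The theorems are proved in Section~\ref{sec:alg} and Lemma~\ref{le:hard} in Section~\ref{sec:hard}. Notation is listed in Section~\ref{sec:gloss}.

\subsection{Strain, duality and resultants}\label{sec:prelim}
Assumption~\ref{as:main} gives $n=\Theta(L^d)$. We allow $N$ to be real and assume $N\le n$. Define the integer $J=\Theta(\log n)$ by $L<2^J\le2L$. The \emph{home} of block $i$ is the coordinatewise minimum $p$ of $V_i$, so that $V_i\subseteq p+[0,\lambda]^d$. Each point is the home of $O(1)$ blocks.

We extend displacements to $\Omega$ by multilinear interpolation on each cell. This reproduces rigid motions. Let $\cE u$ be the symmetric part of $\nabla u$ in the elastic case, and $\nabla u$ in the scalar case. For a cell $c$ and a set $T$ of cells put
$$|u|_c^2=\int_c\|\cE u\|^2,\qquad|u|_T^2=\sum_{c\in T}|u|_c^2 .$$
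Multilinear functions form a finite-dimensional space. Hence $\|\cE u\|=O(|u|_c)$ pointwise on $c$, and on a cell or one of its faces the $L^2$ norm of $u$ is equivalent to the norm of its nodal values.

We use Korn's inequality \cite[Ch.~I]{OSY}, or Poincar\'e's in the scalar case, together with the trace theorem. After scaling they state that for a cube $H$ of side $a$ there is $\rho\in\cR$ with
\begin{equation}\label{eq:korn}
a^{-2}\int_H\|u-\rho\|^2+a^{-1}\int_{\partial H}\|u-\rho\|^2\ =\ O\Big(\int_H\|\cE u\|^2\Big).
\end{equation}

\begin{LE}\label{le:dual}
Suppose $|\ip{r}{u}|\le\Gamma|u|_T$ for all $u$. Then we can compute in polynomial time a vector $y$ with $\hat Ay=r$ and $\|y\|=O(\Gamma)$ that uses only the $O(|T|)$ blocks contained in cells of $T$.
\end{LE}
\noindent{\em Proof.} Let $\hat A_T$ consist of the columns of these blocks. Since $\cE$ annihilates $\cR$, Assumption~\ref{as:main}(iii) gives $|u|_T=O(\|\hat A_T^Tu\|)$. So $\hat A_T^Tu\mapsto\ip{r}{u}$ is a well-defined linear functional of norm $O(\Gamma)$. The vector representing it is the minimum-norm solution of $\hat A_Ty=r$. \qed

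\medskip
Fix a basis of $\cR$ consisting of the unit translations and the coordinate rotations about the origin (in the scalar case, the constant $1$). The \emph{resultants} of $r$ are its inner products with these basis vectors.

\begin{LE}\label{le:cramer}
If the resultants of $r$ are at most $\eta$ in absolute value, we can compute $r'$ with the same resultants and $\|r'\|\le n^{O(1)}\eta$, whose support consists of $O(1)$ coordinates from the support of $r$.
\end{LE}
\noindent{\em Proof.} The requirement is a feasible system of $O(1)$ equations with integer coefficients bounded by $L$. Take a basic solution and apply Cramer's rule. \qed

\section{Applications and Examples}\label{sec:appl}
\subsection{Trusses}
A bar joining nodes $v,v'$ is a block with one variable and
$$\hat A_i^Tu=\ip{u(v)-u(v')}{v-v'}.$$
The number $Q_i$ encodes its length and stiffness. Any ground structure of bars of bounded length and comparable stiffness satisfies Assumption~\ref{as:main}, provided that the bars within each cell form an infinitesimally rigid framework. In the plane, the four sides and a diagonal suffice.

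The classical instances have a bounded number of point loads and supports, so that $\tau=O(L)$, and use a very small share of the $\Theta(L^d)$ available bars. Theorem~\ref{thm:card} gives:

\begin{CO}
For trusses with $O(1)$ terminals, fixed $\epsilon$, $\delta=n^{-O(1)}$ and $N\ge L\log^{3d+2}n$, we can find in quasi-polynomial time a design with at most $N$ bars, and forces on it with $f(x)\le(1+\epsilon)\OPT(N)$ and $\|Ax-b\|^2\le\delta\,\OPT(N)$.
\end{CO}
For comparison, $\Omega(L)$ bars are needed just to cross $\Omega$.

\subsection{Solid--void finite element design}
Here each cell is one block, with element stiffness matrix $\hat A_iQ_i^{-1}\hat A_i^T$. For fully integrated bilinear or trilinear elements the kernel of this matrix is exactly $\cR$, so Assumption~\ref{as:main} holds. The void is not replaced by a weak material. If all terminals lie on $\partial\Omega$, then $\tau=O(L^{d-1})$, and we obtain an approximation scheme that relaxes no constraint.

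\begin{CO}
If all terminals lie on $\partial\Omega$ and $N\ge n/\log^{O(1)}n$, then a \emph{feasible} solution of TD with value at most $(1+\epsilon)\OPT(N)$ can be computed in time $\exp((\epsilon^{-1}\log n)^{O(1)})$.
\end{CO}
\noindent{\em Proof.} Use Theorems~\ref{thm:card} and~\ref{thm:exact}(b). If the hypothesis of Theorem~\ref{thm:card} fails, then $L\le(\epsilon^{-1}\log n)^{O(1)}$ and we can enumerate all $z$. \qed

\subsection{Resistor networks}\label{sec:res}
This is the scalar case in which each block is an edge $\{v,v'\}$ with $\hat A_i^Tu=u(v)-u(v')$ and resistance $Q_i$. Supported nodes are grounded. Assumption~\ref{as:main}(iii) holds if all edges of the grid graph are available. Running the algorithm of Theorem~\ref{thm:exact}(a) for each $N$ and keeping the best feasible output gives:

\begin{CO}
For any $\mu\ge0$ and any polynomially bounded integer supplies and demands, the quadratic fixed-charge flow problem $\min\{f(x)+\mu\sum_iz_i:\eqref{eq:equil},\eqref{eq:ind}\}$ on a lattice has a quasi-polynomial time approximation scheme.
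\end{CO}

\section{Algorithm}\label{sec:alg}
The algorithm solves a relaxation and then repairs the solution. We begin with the repair step, because it determines which equations may be dropped. The parameter $M$ below equals $1$ until Section~\ref{sec:thin}.

\begin{LE}\label{le:repair}{\bf Sparse repair.}
There is a constant $c_0>0$ with the following property. Let $1\le M\le s\le c_0L$ be integers. Let $X$ be a set of $t\ge1$ nodes, of diameter at most $s$, that is covered by $2d\lambda$ axis-parallel hyperplanes. Let $r$ be a balanced force system that vanishes outside $X$. Then we can compute in polynomial time a vector $y$ with $\hat Ay=r$ such that
\begin{itemize}
\item[(a)] $y$ uses $O(ts/M+M^{d-1}s)$ blocks, all within distance $O(s)$ of $X$, and
\item[(b)] $\|y\|^2=O(M^{2d-1}s\,\|r\|^2)$.
\end{itemize}
\end{LE}

\noindent{\bf Comment.} For $M=1$ each node of $X$ pays only for a path of length $O(s)$, in both material and energy. A solid cube would use $s^d$ blocks, while a unit-width tree could need energy $ts\|r\|^2$, even in the scalar case. The construction below uses straight axial members, as in Michell trusses \cite{BGS}, and random destinations to limit congestion, as in \cite{VB}.

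\medskip
\noindent{\em Proof.} We construct a set $T$ of cells to which Lemma~\ref{le:dual} applies. Put
$$s'=\lceil s/M\rceil,\qquad a=\min\big\{s',\ \lceil(t/M^d)^{1/(d-1)}\rceil\big\}.$$
Since $t=O(s^{d-1})$, we have
\begin{equation}\label{eq:a}
a^{d-1}=O(1+t/M^d),\qquad t/a^{d-1}=O(M^d).
\end{equation}
Divide $X$ into $O(M^{d-1})$ \emph{groups}, each of diameter at most $s'$ and contained in one hyperplane. Fix $o\in X$, and orient the axes so that $o_k\le L_k/2$ for all $k$. With $e_j$ the unit vectors, let $g_j=(1,\dots,1)+e_j$ for $1\le j\le d$. The $g_j$ are linearly independent and have positive entries. Let $\Lambda$ be a large integer constant. The \emph{beam} between points $p$ and $q$ is the convex hull of $p+[0,a]^d$ and $q+[0,a]^d$.

Let $T$ consist of the cells that meet one of the following sets.
\begin{itemize}
\item The beams between all pairs of \emph{anchors} $q_j=o+\Lambda^2s\,g_j$, $\ 1\le j\le d$.
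\item For each group $G$ and each $j$, the \emph{hub} $p+[0,2a]^d$, where $p=v_G+\Lambda s'g_j$ for a fixed $v_G\in G$. We add the beams from each of $p,\,p+ae_1,\dots,p+ae_d$ to every anchor.
\item For each $v\in G$ and each $j$, a \emph{rod}: the segment from $v$ to a node $v^j$ on the lower face, parallel to the hyperplane of $G$, of the $j$th hub of $G$. The nodes $v^j$ are chosen in Step~1.
\end{itemize}
If $c_0$ is small in terms of $\Lambda$, all these sets lie in $\Omega$. A beam or hub meets $O(a^{d-1}s)$ cells and a rod meets $O(s')$ cells. So (a) will follow from \eqref{eq:a}.

The rod from $v$ to $v^j$, and any beam from a hub to $q_j$, is parallel to a vector $g_j+O(1/\Lambda)$. Hence, for large $\Lambda$, the unit directions $\nu_1,\dots,\nu_d$ of the $d$ rods leaving a node, or of the $d$ beams leaving a point of a hub, satisfy
\begin{equation}\label{eq:tri}
\|w\|=O\Big(\sum_j|\ip{w}{\nu_j}|\Big)\qquad\text{for all }w\in\bR^d.
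\end{equation}
In the scalar case, read $\ip{w}{\nu}$ as $w$ throughout this proof.

\smallskip
\noindent{\bf Step 1: choosing the rods.} Fix $G$ and $j$, and let the hyperplane of $G$ be orthogonal to $e_k$. Choose the $v^j$ independently and uniformly among the $(2a+1)^{d-1}$ nodes of the hub face. Let $\pi_v(c)$ be the probability that the rod of $v$ meets cell $c$. We claim that
\begin{equation}\label{eq:cong}
\sum_{v\in G}\pi_v(c)=O(1+t/a^{d-1})=O(M^d).
\end{equation}
If some rod can meet $c$, then $c$ has a corner $w$ in the closed slab between the hyperplanes of $G$ and of the hub face. Thus $w_k=(1-\theta)v_k+\theta v^j_k$, for a number $\theta\in[0,1]$ that does not depend on $v$ or $v^j$. Rods make an angle bounded away from zero with these hyperplanes. So a rod meets $c$ only if
$$\|(1-\theta)v+\theta v^j-w\|=O(1).$$
If $\theta\le1/2$, this leaves $O(1)$ choices of $v$ for each $v^j$. If $\theta>1/2$, it leaves $O(1)$ choices of $v^j$ for each $v$. There are therefore $O(a^{d-1}+t)$ such pairs, which proves \eqref{eq:cong}.

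Let $\phi_c$ be the sum of $\|r(v)\|_1$ over those $v\in G$ whose rod meets $c$. For a node $w$ of the hub face, let $\psi_w$ be the same sum over those $v$ with $v^j=w$. By independence and the Cauchy--Schwarz inequality,
$$\mathbb E\,\phi_c^2\le\Big(1+\sum_v\pi_v(c)\Big)\sum_v\pi_v(c)\|r(v)\|_1^2 .$$
We have $\sum_c\pi_v(c)=O(s)$. In the same way, $\mathbb E\sum_w\psi_w^2\le(1+t/a^{d-1})\sum_v\|r(v)\|_1^2$. Writing $r_G$ for the restriction of $r$ to $G$, we conclude that some choice of rods satisfies
\begin{equation}\label{eq:load}
\sum_c\phi_c^2+s\sum_w\psi_w^2=O(M^ds\,\|r_G\|^2).
\end{equation}
The left side is a sum of terms that each involve at most two rods. So the method of conditional expectations finds such a choice in polynomial time.

\smallskip
\noindent{\bf Step 2: beams and anchors.} Let $u$ be any displacement. Let $\bar u(p)$ be its mean over $p+[0,a]^d$, and put $\eta=(s/a^{d-1})^{1/2}|u|_T$. The derivative of $\ip{u}{\nu}$ in a unit direction $\nu$ is bounded by $\|\cE u\|$. Slide the cube along a beam $Z$ from $p$ to $q$, with direction $\nu$. Each point stays inside the cube for a distance $O(a)$, and $Z$ has volume $O(a^{d-1}s)$. Hence
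\begin{equation}\label{eq:beam}
|\ip{\bar u(q)-\bar u(p)}{\nu}|=O\Big(a^{1-d}\int_Z\|\cE u\|\Big)=O(\eta).
\end{equation}

Consider the linear map $(w_1,\dots,w_d)\mapsto(\ip{w_j-w_k}{e_j-e_k})_{j<k}$. A simplex is infinitesimally rigid, so the kernel of this map consists of the restrictions of rigid motions to the anchors. The map does not depend on the instance. By \eqref{eq:beam}, the values $\bar u(q_j)$ are therefore within $O(\eta)$ of those of a rigid motion. Averaging over a cube maps $\cR$ onto itself. Subtracting a rigid motion from $u$ changes neither $|u|_T$ nor $\ip{r}{u}$, because $r$ is balanced. We may thus assume that $\|\bar u(q_j)\|=O(\eta)$ for all $j$.

\smallskip
\noindent{\bf Step 3: hubs.} Let $H=p+[0,2a]^d$ be a hub. By \eqref{eq:tri} and \eqref{eq:beam}, $\bar u$ is $O(\eta)$ at $p,\,p+ae_1,\dots,p+ae_d$. Take $\rho$ from \eqref{eq:korn}. The mean of $u-\rho$ over each of the corresponding $d+1$ cubes is $O(a^{1-d/2}|u|_T)$, which is $O(\eta)$ since $a\le s$. So the affine function $\rho$ is $O(\eta)$ at the centers of these cubes, and hence on all of $H$. The boundary term in \eqref{eq:korn} now gives
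\begin{equation}\label{eq:hub}
\sum_{w\in\partial H\cap\bZ^d}\|u(w)\|^2=O\big(a|u|_T^2+a^{d-1}\eta^2\big)=O\big(s|u|_T^2\big).
\end{equation}

\noindent{\bf Step 4: the nodes of $X$.} Integrating along the rods of $v$ and using \eqref{eq:tri}, we get
$$\|u(v)\|=O\Big(\sum_j\Big[\|u(v^j)\|+\sum_{c\text{ meeting }[v,v^j]}|u|_c\Big]\Big).$$
Multiply by $\|r(v)\|_1$ and sum over $v\in G$. For each $j$ the right side becomes $\sum_w\psi_w\|u(w)\|+\sum_c\phi_c|u|_c$. By \eqref{eq:load} and \eqref{eq:hub},
$$|\ip{r_G}{u}|=O\big(M^{d/2}s^{1/2}\|r_G\|\,|u|_T\big).$$
Summing over the $O(M^{d-1})$ groups yields $|\ip{r}{u}|^2=O(M^{2d-1}s\|r\|^2|u|_T^2)$. Lemma~\ref{le:dual} completes the proof. \qed

\subsection{A relaxation of polylogarithmic treewidth}\label{sec:agg}
We may assume that $\epsilon$ is below a small constant, and it suffices to prove Theorem~\ref{thm:main} with $O(\epsilon)$ in place of $\epsilon$. Let $m=2^h$ be the least power of two that is at least $J^2/\epsilon^2$. If $m>L/\lambda$, then $n=O(m^d)$, and enumerating all $z$ solves TD within the stated time. So assume $m\le L/\lambda$.

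Fix a \emph{shift} $\xi\in\{0,\dots,2^J-1\}$. A \emph{dyadic cube} of side $2^j$ is a class of points $v\in\bZ^d$ that share the values $\lfloor(v_k+\xi)/2^j\rfloor$, $1\le k\le d$. One dyadic cube of side $2^{J+1}$ contains all nodes.

\begin{DE}\label{def:cluster}{\bf Clusters.} The \emph{level} of a node $v$ is the largest $j\le J$ such that $(v_k+\xi)\bmod2^j<\lambda$ for some $k$. Put $s_j=\max\{1,2^j/m\}$. A \emph{cluster} is the set of nodes of level $j$ in one dyadic cube of side $s_j$. A node of level $j$ has \emph{weight} $\sigma(v)=s_j$ if $j>h$, and $\sigma(v)=0$ otherwise. Finally, let
$$\sigma_i=\sum_{v\in V_i}\sigma(v),\qquad S(z)=\sum_i\sigma_iz_i,\qquad P(x)=\sum_i\sigma_i\|x[i]\|^2 .$$
\end{DE}
Clusters of level at most $h$ are single nodes. Every cluster is covered by $d\lambda$ axis-parallel hyperplanes, and $s_j\le2L/m\le c_0L$ for $j>h$. The quantities $S$ and $P$ will pay for the material and the energy of the repairs.

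\begin{LE}\label{le:shift}
For any $(x,z)$ there is a shift with $S(z)=O(J/m)\sum_iz_i$ and $P(x)=O(J/m)f(x)$.
\end{LE}
\noindent{\em Proof.} For a uniformly random $\xi$, a node has level $j$ with probability at most $d\lambda2^{-j}$. Hence $\mathbb E\,\sigma(v)\le d\lambda J/m$. Apply Markov's inequality to $S(z)$ and to $P(x)$. \qed

\medskip
Given a bound $R$, the \emph{aggregated problem} is
\begin{subequations}\label{eq:agg}
\begin{align}
\min\quad&F(x)\ \doteq\ f(x)+(J/\epsilon)P(x)\\
\text{s.t.}\quad&\text{the resultants of $b-Ax$ on each cluster are zero},\label{eq:rows}\\
&\eqref{eq:ind},\ \eqref{eq:card},\quad S(z)\le\epsilon N,\quad\|x\|_\infty\le R.\label{eq:side}
\end{align}
\end{subequations}
Each cluster contributes $O(1)$ linear equations to \eqref{eq:rows}, which we call its \emph{rows}. They are implied by \eqref{eq:equil}. A cluster, or one of its rows, is \emph{open} at a dyadic cube $D$ if the cluster is touched both by a block with home in $D$ and by a block with home outside $D$.

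\begin{LE}\label{le:open}
A cluster that is open at a dyadic cube $D$ of side $2^j$, $j\le J$, has level at least $j$. At most $O(Jm^{d-1})$ rows are open at $D$.
\end{LE}
\noindent{\em Proof.} A cluster of level less than $j$ lies in one dyadic cube $D'$ of side $2^j$. Each of its nodes $v$ satisfies $(v_k+\xi)\bmod2^j\ge\lambda$ for all $k$. So every block touching it has its home in $D'$, and it is not open at $D$.

An open cluster meets $D+[0,\lambda]^d$. The nodes of level at least $j$ in this set lie on at most $2d\lambda$ hyperplanes. For each $j'\ge j$ we have $s_{j'}\ge\max\{1,2^j/m\}$, so these nodes meet $O(m^{d-1})$ dyadic cubes of side $s_{j'}$. Now sum over $j'$. \qed

\medskip
\noindent{\bf Comment.} Give each dyadic cube a bag holding the rows open at its children, and each unit cube a bag holding the rows that its blocks touch. Add the two counting constraints to all bags. This shows that the constraint-block intersection graph of \eqref{eq:agg} has treewidth $O(Jm^{d-1})$.

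\subsection{Dynamic programming algorithm for the aggregated problem}
We solve \eqref{eq:agg} by the sketching method of \cite{BC}. We give the details because we need certain rows to hold exactly.

\begin{LE}\label{le:dp}
Let $0<\gamma\le R$, and suppose \eqref{eq:agg} is feasible. In time $2^{O(m^d)}(nR/\gamma)^{O(Jm^{d-1})}$ we can compute $(\hat x,\hat z)$ that satisfies \eqref{eq:side}, has $F(\hat x)$ at most the value of \eqref{eq:agg}, violates each row by at most $2n\gamma$, and satisfies the rows of all nodes of level less than $h$.
\end{LE}
\noindent{\em Proof.} A \emph{leaf} is a dyadic cube of side $m$ that contains the home of some block. There are at most $n$ leaves. A \emph{sketch} for a leaf fixes the indicators of its blocks and an integer $k_\ell$ for each open row $\ell$. Its \emph{value} is the minimum of the leaf's part of $F$ subject to \eqref{eq:ind}, the bound $R$, and two further conditions:
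\begin{itemize}
\item the contribution of the leaf to each open row $\ell$ lies in $[\gamma k_\ell,\gamma(k_\ell+1)]$;
\item the rows of all clusters touched only by blocks of this leaf hold exactly.
\end{itemize}
This is a convex QP. By Lemma~\ref{le:open}, the second condition covers all nodes of level less than $h$. Only integers $|k_\ell|\le n^{O(1)}R/\gamma$ can occur.

Given sketches for the leaves inside a dyadic cube $D$, the \emph{state} of $D$ lists the sum of the $k_\ell$ for each row $\ell$ open at $D$. It also lists the partial sums of $\sum_iz_i$ and $S(z)$, which are polynomially bounded integers. Working upward from the leaves, we compute the least total value of each state by enumerating the states of the $2^d$ children. When a row is open at a child but not at $D$, we require $\gamma\sum k_\ell$ to be within $n\gamma$ of its right-hand side. At the root we impose the two counting constraints.

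Every feasible solution of \eqref{eq:agg} yields sketches that pass these tests and have no larger total value. Conversely, the minimizers of sketches that pass the tests violate each row by at most $2n\gamma$. By Lemma~\ref{le:open} each cube has $(nR/\gamma)^{O(Jm^{d-1})}$ states, and a leaf has $2^{O(m^d)}$ choices of indicators. \qed

\medskip
\noindent{\em Proof of Theorem~\ref{thm:main}.} Assume $b\ne0$, and let $(x^*,z^*)$ be optimal for TD. Suppose first that we know a number $U\ge\OPT(N)$. Choose $R$ with $\lambda U\le R^2\le4\lambda U$, and let $\gamma=\epsilon\delta R/n^{C'}$ for a large constant $C'$. We try all shifts, and analyze the one that Lemma~\ref{le:shift} provides for $(x^*,z^*)$. For this shift,
\begin{equation}\label{eq:star}
S(z^*)\le\epsilon N,\qquad(J/\epsilon)P(x^*)=O(\epsilon)U .
\end{equation}
So $(x^*,z^*)$ is feasible for \eqref{eq:agg}, and Lemma~\ref{le:dp} returns $(\hat x,\hat z)$ with $F(\hat x)\le(1+O(\epsilon))U$.

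Let $r=b-A\hat x=A(x^*-\hat x)$. This vector vanishes at every node not touched by a block active in $z^*$ or $\hat z$. Therefore
\begin{equation}\label{eq:charge}
\sum_{v:\,r(v)\ne0}\sigma(v)\le S(z^*)+S(\hat z)\le2\epsilon N,\qquad\sum_v\sigma(v)\|r(v)\|^2=O\big(P(x^*)+P(\hat x)\big).
\end{equation}
For each cluster $K$, apply Lemma~\ref{le:cramer} to the restriction $r_K$. We get $r'_K$ with $\|r'_K\|\le n^{O(1)}\gamma$ such that $r_K-r'_K$ is balanced. If $r_K=r'_K$, as happens whenever $K$ is a single node, put $y_K=0$. Otherwise $K$ has some level $j>h$. Lemma~\ref{le:repair}, with $M=1$, $s=s_j$ and $X=\{v\in K:r(v)\ne0\}$, then gives $y_K$ with $\hat Ay_K=r_K-r'_K$.

Let $y=\sum_Ky_K$. We output $x=\hat x+y$, and activate the blocks of $\hat z$ together with those used by $y$.

\smallskip
\noindent{\bf Cardinality.} By Lemma~\ref{le:repair}(a) and \eqref{eq:charge}, $y$ uses $O(\epsilon N)$ blocks.

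\smallskip
\noindent{\bf Residual.} The vectors $r_K$ and $r'_K$ vanish on supported coordinates, so $b-Ax=\sum_Kr'_K$. For large $C'$ this gives $\|b-Ax\|^2\le\delta U/2$. We note for later use that the residual vanishes at all nodes of level less than $h$.

\smallskip
\noindent{\bf Value.} Clusters of level $j$ lie in distinct dyadic cubes of side $s_j$, and their repairs stay within distance $O(s_j)$. So each block is used by $O(J)$ of the $y_K$. By Lemma~\ref{le:repair}(b) and \eqref{eq:charge},
$$f(y)=O(J)\sum_K\|y_K\|^2\le\kappa J\big(P(x^*)+P(\hat x)\big)+n^{O(1)}\gamma^2$$
for a constant $\kappa$. Put $\epsilon'=2\kappa\epsilon\le1$. Then, by \eqref{eq:star},
\begin{align*}
f(x)&\le(1+\epsilon')f(\hat x)+(2/\epsilon')f(y)\\
&\le(1+\epsilon')F(\hat x)+(J/\epsilon)P(x^*)+\epsilon U\ \le\ (1+O(\epsilon))U .
\end{align*}

It remains to find $U$. We have $\OPT(N)=\Omega(\|b\|^2)$, and $\OPT(N)$ has polynomial encoding length. Try values of $U$ that increase from this lower bound by factors of $1+\epsilon$. Stop as soon as some shift gives an output satisfying the three bounds above, which can be checked directly. This happens with $U\le(1+\epsilon)\OPT(N)$. The running time follows from Lemma~\ref{le:dp}, since $m=O(\epsilon^{-2}\log^2n)$ and $1/\epsilon\le m\le L$. \qed

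\subsection{Meeting the cardinality bound}\label{sec:thin}
We now show that the optimal value is stable under a small decrease of $N$. The idea is to cut a few cubes out of an optimal design and to replace their contents by repairs of half the size.

\begin{LE}\label{le:thin}
There are constants $c_1,C_1>0$ such that the following holds with $\alpha=c_1\epsilon^2/J^{2d}$. If $N\ge C_1\epsilon^{-2}J^{3d+1}\tau$, then $\OPT((1-\alpha)N)\le(1+\epsilon)\OPT(N)$.
\end{LE}
\noindent{\em Proof.} Let $M=C_2J$. We choose the integer $C_2$ large, then $c_1$ small, and then $C_1$ large. Let $(x,z)$ be optimal for the bound $N$. We may assume that it has at least $N/2$ active blocks. For a set $D$ of points, let the \emph{mass} $\mu(D)$ be the number of active blocks with home in $D$. Let $W(D)$ be the sum of $\|x[i]\|^2$ over these blocks.

\smallskip
\noindent{\bf Selecting cubes.} Take $\xi=0$ and consider the dyadic cubes within $[0,2^J)^d$. Write $5D$ for the cube concentric with $D$ and five times as wide. Call $D$ \emph{bad} if its side exceeds $c_0L/5$, or $\mu(D)>2\alpha N$, or $5D$ contains a terminal. The parent of a bad cube is bad. The terminals lie on a tree of length at most $\tau$, so the number of bad cubes of side $s$ is $O(1+1/\alpha+\tau/s)=O(\tau/(\alpha s))$. Hence the sides of all bad cubes and of their children sum to $O(J\tau/\alpha)$.

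Every home lies in a bad unit cube or in a maximal cube that is not bad. Call a cube of the latter kind \emph{heavy} if $\mu(D)\ge M^ds$, where $s$ is its side. The mass outside heavy cubes is $O(M^dJ\tau/\alpha)\le N/4$, so the heavy cubes have total mass at least $N/4$. Since $\mu(D)=O(s^d)$, a heavy cube has $s\ge M\ge\lambda$.

Let $D^+\supseteq5D$ be a concentric cube of side $O(s)$ that contains the homes of all blocks that Lemma~\ref{le:repair}, applied with $5s$ in place of $s$, can use for a subset of $5D$. The constant here does not depend on $M$. Classify the heavy cubes by their side and by their position modulo a constant. This gives a family of heavy cubes with a common side $s$, pairwise disjoint sets $D^+$, and total mass at least $N/(C_3J)$, for a constant $C_3$ independent of $C_2$. Keep only the cubes with
\begin{equation}\label{eq:keep}
\mu(D^+)\le4C_3J\,\mu(D),\qquad W(D^+)\le4C_3J\,\mu(D)\,\|x\|^2/N .
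\end{equation}
Each condition discards mass at most $N/(4C_3J)$. The remaining mass is at least $N/(2C_3J)\ge2\alpha N$, and each cube has mass at most $2\alpha N$. So we can select a subfamily whose total mass lies in $[2\alpha N,4\alpha N]$.

\smallskip
\noindent{\bf Replacing a selected cube $D$.} For $0\le k<s$, let $D_k$ be $D$ enlarged by $k$ on every side. Its \emph{rim} is the set of its points within distance $\lambda$ of $\bZ^d\setminus D_k$. A point lies in at most $\lambda$ rims. So we can fix $k$ such that the rim has mass $O(\mu(D^+)/s)$ and $W$-value $O(W(D^+)/s)$.

Let $r$ be the sum of $\hat A_ix[i]$ over the blocks with home in $D_k$. It is balanced by Assumption~\ref{as:main}(ii). These blocks touch only nodes of $5D$. Such nodes are not terminals, so $\hat Ax$ vanishes there. Thus $r(v)\ne0$ only if $v$ is also touched by a block with home outside $D_k$. All such nodes lie on $2d\lambda$ hyperplanes, and only blocks with home in the rim contribute to $r$ at them. Hence $r$ is nonzero at $O(\mu(D^+)/s)$ nodes, and $\|r\|^2=O(W(D^+)/s)$.

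Deactivate all blocks with home in $D_k$. Then add the vector $y$ given by Lemma~\ref{le:repair} for $r$, with parameters $M$ and $5s$, and activate the blocks it uses (if $r=0$, take $y=0$). This leaves $\hat Ax$ unchanged. By \eqref{eq:keep} and heaviness, the number of blocks used by $y$ is
$$O\big(\mu(D^+)/M+M^{d-1}s\big)=O(J/M)\,\mu(D)\le\mu(D)/2 .$$
The change in $x$ is confined to $D^+$ and has squared norm $O(M^{2d-1}W(D^+))$.

\smallskip
Over all selected cubes, the number of active blocks drops by at least $\alpha N$. By \eqref{eq:keep}, the total change in $x$ has squared norm $O(M^{2d-1}J\alpha)\|x\|^2$. For small $c_1$ this increases the norm $f^{1/2}$ by a factor of at most $1+\epsilon/3$. \qed

\medskip
\noindent{\em Proof of Theorem~\ref{thm:card}.} Apply Theorem~\ref{thm:main} with bound $(1-\alpha)N$ and accuracy $\alpha$. The output has at most $N$ active blocks. By Lemma~\ref{le:thin}, its value is at most $(1+\alpha)(1+\epsilon)\OPT(N)$ and its squared residual is at most $2\delta\,\OPT(N)$. Rescale $\epsilon$ and $\delta$. \qed

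\subsection{Removing the residual}
\noindent{\em Proof of Theorem~\ref{thm:exact}.} Theorem~\ref{thm:card} makes one call to Theorem~\ref{thm:main}, with a bound of at least $N/2$, so it suffices to treat Theorem~\ref{thm:main}. Let $(x,z)$ be its output for $\delta=\epsilon^2/n^{C''}$, where $C''$ is a large constant, and let $r=b-Ax$. We will find $y$ with $Ay=r$ and $\|y\|\le n^{O(1)}\|r\|$ that uses $O(\epsilon N)$ new blocks. Then $x+y$ satisfies \eqref{eq:equil} and has value $(1+O(\epsilon))\OPT(N)$.

(a) Routing $b$ along a spanning forest of an optimal design shows that $\OPT(N)\le n^{O(1)}$. Hence $\|r\|_1<1$. Consider a component, possibly a single node, of the graph of active edges. If it has no grounded node, then $r$ and $b$ have the same sum over it. This sum is an integer of absolute value less than $1$, so it is zero. In every component, therefore, $r$ can be routed along a spanning tree, with flow at most $\|r\|_1$ on each edge. No new block is needed.

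(b) Run the algorithm with accuracy $\epsilon N/n$, so that $n/m\le\epsilon N$. If it enumerates all $z$, there is nothing to prove. Otherwise $m\le L/\lambda$, and $r$ vanishes at the nodes of level less than $h$.

The balanced system $\hat A(x^*-x)$ equals $r$ plus a vector on the supported coordinates. So some vector on these coordinates has resultants opposite to those of $r$. As in Lemma~\ref{le:cramer}, we can compute such a vector $r''$ with $O(1)$ nonzero entries and $\|r''\|\le n^{O(1)}\|r\|$. Then $r+r''$ is balanced.

Let $T$ contain all cells with a corner of level at least $h$. For each node where $r''\ne0$, add a full axis-parallel line of cells through that node. Then $|T|=O(n/m+L)=O(\epsilon N)$. The cells of the first kind form full slabs, at least one orthogonal to each axis. Since $d\ge2$, it follows that $T$ is connected through $(d-1)$-dimensional faces.

By \eqref{eq:korn}, on each cell $c$ a displacement $u$ is within $O(|u|_c)$ of a rigid motion $\rho_c$. A rigid motion is determined by its values on a face. So if $c$ and $c'$ share a face, then $\rho_c-\rho_{c'}$ is $O(L)(|u|_c+|u|_{c'})$ throughout $\Omega$. Summing along paths in $T$, we see that $u$ is within $n^{O(1)}|u|_T$ of a single rigid motion on all cells of $T$. Hence
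$$|\ip{r+r''}{u}|\le n^{O(1)}\|r\|\,|u|_T .$$
Lemma~\ref{le:dual} gives $y$ with $\hat Ay=r+r''$, and therefore $Ay=r$. \qed

\section{NP-hardness}\label{sec:hard}
Both parts of Lemma~\ref{le:hard} are reductions from \textsc{Rectilinear Steiner Tree}. Its input is a set $Y$ of $t\ge2$ points of $\bZ^2$ and a positive integer $k$. It asks whether some connected subgraph of the grid with at most $k$ edges contains $Y$. This problem is NP-complete even when all numbers are polynomially bounded \cite{GJ}, and the subgraph may be assumed to lie in the bounding box of $Y$.

Let $b^Y$ equal $1-t$ at one point of $Y$, $1$ at the other points of $Y$, and $0$ elsewhere. No nonempty proper subset of $Y$ has total load zero. No node will be grounded.

\medskip
\noindent{\em Proof of Lemma~\ref{le:hard}.} (a) Take a square containing $Y$, with $b=b^Y$ and $N=k$. A Steiner tree with at most $k$ edges carries this load exactly. Conversely, if $\|Ax-b\|_1<1$, then every component of the design has total load zero. So $Y$ lies in one component.

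(b) Take an even, polynomially bounded $L$ that exceeds the length of a spanning tree of $Y$. Make it large enough that $Y$ can be placed in the right half of $[0,L]^2$, at distance more than $k$ from the middle column. The left half has $N_0=L(L+1)/2$ horizontal edges. Let $g$ be the flow that sends $\beta=2kt$ units to the right on each of them. Set $b=Ag+b^Y$ and $N=N_0+k$. Then $N=\Omega(n)$. The terminals are $Y$ and two columns, so $\tau=O(L)$.

We have $g=A^Tu$ for a potential $u$ that is linear on the left half and constant on the right half. If $Ax=b$, then $\ip{g}{x-g}=\ip{u}{b^Y}=0$, and so
$$f(x)=\beta^2N_0+\|x-g\|^2 .$$
If a Steiner tree with at most $k$ edges exists, routing $b^Y$ along it gives
$$\OPT(N)\le\beta^2N_0+kt^2\le\beta^2(N_0+1/4).$$

Now suppose there is no such tree. A feasible design containing all $N_0$ edges of $g$ would have at most $k$ other edges. Its components meeting $Y$ could not reach the left half, so one of them would be a Steiner tree, a contradiction. Thus every feasible design omits an edge of $g$, and $\OPT(N)\ge\beta^2(N_0+1)$. An approximation scheme with $\epsilon=1/(2N_0+2)$ distinguishes the two cases. \qed

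\section{Glossary}\label{sec:gloss}
\noindent{\boldmath$\hat A$, $A$.} The equilibrium matrix, before and after the supported rows are set to zero.\\
{\boldmath$\cE u$, $|u|_T$.} The strain of $u$, and its $L^2$ norm on a set $T$ of cells. Section~\ref{sec:prelim}.\\
{\boldmath$f$, $F$.} The objectives of \eqref{eq:TD} and \eqref{eq:agg}.\\
{\boldmath$J$.} The integer with $L<2^J\le2L$.\\
{\boldmath$m=2^h$.} The least power of two that is at least $J^2/\epsilon^2$.\\
{\boldmath$\cR$.} The rigid motions. Definition~\ref{def:force}.\\
{\boldmath$\sigma$, $S$, $P$.} The weights, and the weighted material and energy. Definition~\ref{def:cluster}.\\
{\boldmath$\tau$.} $L$ plus the length of a minimum spanning tree of the terminals.\\
{\bf balanced.} Orthogonal to $\cR$.\\
{\bf home.} The coordinatewise minimum of the nodes that a block touches.\\
{\bf open.} Touched by blocks with homes both inside and outside a given dyadic cube.\\
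{\bf resultants.} The total force and total moment of a force system.\\
{\bf terminal.} A node that is loaded or has a supported coordinate.

\end{document}
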